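\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\CI}{C_{\mathrm{I}}}
\newcommand{\CW}{C_{\mathrm{W}}}

\title{Stochastic dominance with hindsight:\\
Pareto losses, minimum exposures, and power majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed weighted average of iid infinite-mean Pareto losses is known to be
stochastically larger than a single loss. We ask whether this survives when the
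weights are picked from a given set after the losses have been observed. For tail
index $\alpha\in[1/2,1]$, it does if and only if the $\alpha$-th powers of the
smallest permitted weights sum to at least one. The proof rests on a sharp
inequality: the tail of a weighted sum of iid Pareto losses, shifted to start at
zero, is Schur-concave in the $\alpha$-th powers of the weights exactly when
$\alpha\ge1/2$. For such $\alpha$, it follows that the $\alpha$-th power of
Value-at-Risk is superadditive at every level for independent increasing convex
transforms of these losses that start at zero, also with triggering events. For
$\alpha<1/2$, and for every $\alpha<1$ if weak negative association is allowed, the
threshold one has to be raised. We bound the best dimension-free thresholds and show
that they are asymptotic to $1/(e\alpha)$ as $\alpha\downarrow0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

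Pareto distributions without a finite mean serve as models for catastrophic losses,
operational losses, and returns from innovation. In these models, pooling can be
harmful in a very strong sense. Write $X\lst Y$, for \emph{first-order stochastic
dominance}, if $\p(X>x)\le\p(Y>x)$ for all $x\in\R$. \citet{CEW} proved that iid
Pareto losses $X_1,\dots,X_n$ with tail index $\alpha\le1$ satisfy
\begin{equation}\label{eq:CEW}
X_1\lst\theta_1X_1+\dots+\theta_nX_n
\end{equation}
for all non-negative weights summing to one. Their theorem also covers super-Pareto
distributions, weak negative association and, under a regularity condition,
triggering events. The triggering events make the exposures random, but they have to
be independent of the losses.

What happens if the exposures may depend on the losses? Consider the best-informed
agent possible, who sees $X_1,\dots,X_n$ and only then selects the weights. With no
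constraint, this agent takes the smallest loss, and \eqref{eq:CEW} is reversed.
Suppose instead that the weights must lie in a given set $K$, for instance because a
pool requires a minimum participation in each risk. We ask for which $K$ the relation
\begin{equation}\label{eq:hind}
X_1\lst\min_{\theta\in K}\,(\theta_1X_1+\dots+\theta_nX_n)
\end{equation}
holds. Under \eqref{eq:hind}, no amount of information makes a portfolio from $K$
preferable to one risk chosen blindly.

For iid Pareto losses with $\alpha\in[1/2,1]$, Theorem \ref{thm:hind} gives a
complete answer. If $c_i$ is the smallest weight on the $i$-th loss that $K$ permits,
then
\begin{equation}\label{eq:crit}
\text{\eqref{eq:hind} holds}\quad\Longleftrightarrow\quad
c_1^\alpha+\dots+c_n^\alpha\ge1.
\end{equation}
No other feature of $K$ matters. To see how much freedom this leaves, take
$\alpha=1/2$ and $n=100$. An agent who must hold $0.01\%$ of each loss, and who puts
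the remaining $99\%$ on the loss that turned out to be smallest, is more likely to
exceed every threshold above $1$ than an agent who simply holds $X_1$.

Criterion \eqref{eq:crit} requires the exact size of the diversification penalty,
whereas \eqref{eq:CEW} gives its sign. With the Pareto losses normalized to start at
$1$, we show that, for $\alpha\ge1/2$ and all $a_1,\dots,a_n\ge0$,
\begin{equation}\label{eq:norm}
\Big(\sum_{i=1}^na_i^\alpha\Big)^{1/\alpha}(X_1-1)\lst\sum_{i=1}^na_i(X_i-1).
\end{equation}
For the equally weighted average, the factor on the left is $n^{1/\alpha-1}$, compared
with $1$ in \eqref{eq:CEW}, and it is best possible. Inequality \eqref{eq:norm} is the
extreme case of a majorization inequality in the $\alpha$-th powers of the weights
(Theorem \ref{thm:schur}), and it is false for $\alpha<1/2$.

Inequality \eqref{eq:CEW} has been extended to larger classes of distributions by
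\citet{ALO}, \citet{Muller}, \citet{Vincent} and \citet{CS}. The results closest to
ours go in two further directions. First, \citet{CHWZ} showed that a weighted sum of
iid infinite-mean Pareto losses increases stochastically as the weight vector
decreases in majorization order, and \citet{CHSZ} extended this to inverted concave
distributions. Second, \citet{CLW} established superadditivity of Value-at-Risk (VaR)
at all levels for several classes of non-identically distributed risks. These results
compare portfolios of equal total exposure. They cover distributions that we do not
treat, but we strengthen both for Pareto losses with $\alpha<1$. In the iid
majorization inequality we lower the exponent on the weights from $1$ to
$\max\{\alpha,1/2\}$, and we do the same for the exponent on VaR, measured from the
smallest possible loss. Both exponents are optimal for $\alpha\ge1/2$.

Majorization of powers of the weights is a classical device; see \citet{KR} and
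\citet{Yu} under log-concavity assumptions, and \citet{I05,I07} for stable laws and
their convolutions. The factor in \eqref{eq:norm} is the familiar limit of the ratio
of VaRs as the level tends to one (e.g., \citealp{ELW}), and the value $\alpha=1/2$ is
known to be critical for the second-order term of that limit (\citealp{OW};
\citealp{DLS}). To our knowledge, neither the non-asymptotic inequality
\eqref{eq:norm} for general weights nor the question \eqref{eq:hind} has appeared
before.

Section \ref{sec:main} states and proves the three theorems. It also treats
$\alpha<1/2$ and negative dependence, where we obtain bounds but no exact criterion.
Section \ref{sec:concl} concludes, and the appendix contains the remaining proofs.

The following notation is used. For $n\ge2$, let $[n]=\{1,\dots,n\}$ and
$\Delta_n=\{\theta\in\R_+^n:\sum_i\theta_i=1\}$. For $a\in\R_+^n$ and $\beta>0$, write
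$a^\beta=(a_1^\beta,\dots,a_n^\beta)$ and $\|a\|_\beta=(\sum_ia_i^\beta)^{1/\beta}$.
We write $a\preceq b$ if $a$ is majorized by $b$: the two vectors have the same sum,
and for each $k$ the $k$ largest components of $a$ sum to at most those of $b$. The
essential infimum of $X$ is $z_X$, and $\VaR_p(X)=\inf\{x:\p(X\le x)\ge p\}$ for
$p\in(0,1)$. Monotonicity is meant in the weak sense.

\section{Stochastic dominance under hindsight}\label{sec:main}

\subsection{Mandates and $\alpha$-super-Pareto distributions}

For $\alpha>0$, we write $Y\sim\mathrm{Pareto}(\alpha)$ if $\p(Y>y)=y^{-\alpha}$ for
$y\ge1$. The shifted variable $V=Y-1$ has the $\mathrm{Lomax}(\alpha)$ distribution.

\begin{definition}
A random variable is \emph{$\alpha$-super-Pareto} if it is distributed as $f(Y)$,
where $Y\sim\mathrm{Pareto}(\alpha)$ and $f:[1,\infty)\to\R$ is increasing, convex and
not constant.
\end{definition}

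For $\alpha=1$ this is the super-Pareto class of \citet{CEW}. The class contains
$\mathrm{Pareto}(\gamma)$ for all $\gamma\le\alpha$. We say that $X$ has \emph{tail
index} $\alpha$ if $\p(X>\lambda x)/\p(X>x)\to\lambda^{-\alpha}$ as $x\to\infty$, for
all $\lambda>0$. Examples of $\alpha$-super-Pareto losses with tail index $\alpha$ are
the generalized Pareto losses with shape parameter $1/\alpha$, the excesses $(Y-d)_+$
over a deductible, and the Burr losses with survival function
$(1+x^\tau)^{-\alpha/\tau}$, $\tau\in(0,1]$. In the last case
$f(y)=(y^\tau-1)^{1/\tau}$, whose derivative $(1-y^{-\tau})^{1/\tau-1}$ is increasing.

\begin{definition}
A \emph{mandate} is a non-empty closed set $K\subseteq\Delta_n$. Its \emph{floor} is
the vector $c$ with components $c_i=\min_{\theta\in K}\theta_i$. Given losses
$X_1,\dots,X_n$, its \emph{hindsight loss} is
$L_K=\min_{\theta\in K}\sum_{i=1}^n\theta_iX_i$.
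\end{definition}

Every rule that selects weights from $K$, whatever information it uses, incurs a loss
of at least $L_K$.

\subsection{The main results}

\begin{theorem}\label{thm:hind}
Let $\alpha\ge1/2$, let $X,X_1,\dots,X_n$ be iid and $\alpha$-super-Pareto, and let
$K$ be a mandate with floor $c$.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:main}
\|c\|_\alpha\,(X-z_X)\lst L_K-z_X.
\end{equation}
In particular, $X\lst L_K$ if $\sum_{i=1}^nc_i^\alpha\ge1$. If, in addition, at least
two $c_i$ are positive, then $\p(X>x)<\p(L_K>x)$ for all $x>z_X$.
\item If $X$ has tail index $\alpha$, then $\|c\|_\alpha$ in \eqref{eq:main} cannot be
replaced by a larger number. Hence $X\lst L_K$ if and only if
$\sum_{i=1}^nc_i^\alpha\ge1$.
\end{enumerate}
\end{theorem}

For $\mathrm{Pareto}(1)$ losses, the criterion forces $K$ to be a single point, so
\eqref{eq:CEW} tolerates no hindsight. For $\alpha\in[1/2,1)$, a common floor of
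$n^{-1/\alpha}$ suffices. The share of the portfolio that can be placed with hindsight
is then $1-n^{1-1/\alpha}$, which tends to one. If the $X_i$ are gains, the theorem
says that the benefit of diversification survives an adversary who sees the outcomes
and then reallocates within $K$.

The main step towards Theorem \ref{thm:hind} is the following comparison of weighted
sums. It also applies when the mean is finite.

\begin{theorem}\label{thm:schur}
Let $\alpha,\beta>0$ and let $V_1,\dots,V_n$ be iid $\mathrm{Lomax}(\alpha)$. Consider
the property
\begin{equation}\label{eq:schur}
\sum_{i=1}^nb_iV_i\lst\sum_{i=1}^na_iV_i
\quad\text{for all $a,b\in\R_+^n$ with $a^\beta\preceq b^\beta$.}
\end{equation}
\begin{enumerate}[(i)]
\item If $\beta\ge\max\{\alpha,1/2\}$, then \eqref{eq:schur} holds. Unless $a$ is a
permutation of $b$, the inequality between the two tail probabilities is strict at
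every $t>0$.
\item If $\beta<\alpha$, or if $\beta=\alpha<1/2$, then \eqref{eq:schur} fails, already
for $a=(1,1,0,\dots,0)$ and $b=(2^{1/\beta},0,\dots,0)$.
\end{enumerate}
\end{theorem}

Taking $\beta=\alpha\ge1/2$ and $b=(\|a\|_\alpha,0,\dots,0)$ gives \eqref{eq:norm}.
Taking $\beta=1\ge\alpha$ gives the iid case of Theorem 1 of \citet{CHWZ}. Smaller
exponents rank portfolios that ordinary majorization does not. For example,
$(3/4,1/8,1/8)$ and $(1/2,1/2,0)$ are not comparable under $\preceq$. For
$\alpha\le1/2$, the first is stochastically larger, because
$\sqrt{1/8}+\sqrt{1/8}=\sqrt{1/2}$ and $3/4\ge1/2$.

The next theorem extends \eqref{eq:norm} to losses with different distributions and
random exposures.

\begin{theorem}\label{thm:var}
Let $\alpha\ge1/2$ and let $Z_1,\dots,Z_n$ be independent $\alpha$-super-Pareto random
variables with essential infimum $0$. Let $M$ be a random vector in $\R_+^n$
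independent of $(Z_1,\dots,Z_n)$, and put $W_i=M_iZ_i$. For all $z\in(0,\infty)^n$,
\begin{equation}\label{eq:master}
\p\Big(\sum_{i=1}^nW_i>\|z\|_\alpha\Big)\ge
\sum_{i=1}^n\frac{z_i^\alpha}{\|z\|_\alpha^\alpha}\,\p(W_i>z_i).
\end{equation}
The inequality is strict if, with positive probability, at least two $M_i$ are
positive. Moreover,
\begin{equation}\label{eq:var}
\VaR_p\Big(\sum_{i=1}^nW_i\Big)^{\alpha}\ge\sum_{i=1}^n\VaR_p(W_i)^\alpha
\quad\text{for all }p\in(0,1).
\end{equation}
\end{theorem}

For $\alpha<1$, inequality \eqref{eq:var} is stronger than superadditivity of VaR. For
instance, the square root of VaR is superadditive for independent Lomax losses with
any tail indices in $(0,1/2]$. The dependence among $M_1,\dots,M_n$ is arbitrary, so
triggering events are included. Indeed, let the $Z_i$ be identically distributed, let
$\|a\|_\alpha=1$ with all $a_i>0$, and let the events $A_1,\dots,A_n$ be jointly
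independent of the losses. Choosing $M_i=a_i\id_{A_i}$ and $z=xa$ for $x>0$ gives
\[
Z_1\id_A\lst\sum_{i=1}^na_iZ_i\id_{A_i}
\]
for any event $A$ independent of $Z_1$ with $\p(A)=\sum_ia_i^\alpha\p(A_i)$.

It remains to see what the assumptions of independence and $\alpha\ge1/2$ contribute.
Following \citet{CEW}, call $X_1,\dots,X_n$ \emph{weakly negatively associated} if
\[
\p\big(X_i\le x,\ (X_j)_{j\ne i}\in D\big)\le
\p(X_i\le x)\,\p\big((X_j)_{j\ne i}\in D\big)
\]
for all $i\in[n]$, $x\in\R$ and decreasing Borel sets $D\subseteq\R^{n-1}$. For
$\alpha\in(0,1)$, let $\CI(\alpha)$ be the infimum of all $C>0$ such that
\eqref{eq:hind} holds for iid $\mathrm{Pareto}(\alpha)$ losses, for every $n$ and every
mandate with $\sum_ic_i^\alpha\ge C$. Define $\CW(\alpha)$ in the same way, requiring
\eqref{eq:hind} for all weakly negatively associated $\mathrm{Pareto}(\alpha)$ losses.

\begin{proposition}\label{prop:beyond}
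The following hold for $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item $1\le\CI(\alpha)\le\CW(\alpha)\le e^{\alpha-1}\alpha^{-1-\alpha}$.
\item $\CI(\alpha)=1$ if and only if $\alpha\ge1/2$, whereas $\CW(\alpha)>1$ always.
\item Both $\alpha\CI(\alpha)$ and $\alpha\CW(\alpha)$ tend to $1/e$ as
$\alpha\downarrow0$.
\end{enumerate}
\end{proposition}

Thus floors of order $n^{-1/\alpha}$ suffice for every $\alpha<1$, even under weak
negative association. The exact criterion \eqref{eq:crit}, however, needs both
assumptions.

\subsection{Proofs of the theorems}\label{sec:proof}

Step (a) compares the contributions of two Lomax losses to their sum, and step (b)
deduces Theorem \ref{thm:schur}(i). Step (c) proves Theorem \ref{thm:var}. Steps (d)
and (e) prove the two parts of Theorem \ref{thm:hind}. Theorem \ref{thm:schur}(ii) is
proved in the appendix.

\medskip
(a) For $a>0$, let $f_a(x)=\alpha a^\alpha(a+x)^{-1-\alpha}$, $x\ge0$, be the density
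of $aV$, where $V\sim\mathrm{Lomax}(\alpha)$. For scalars $a,b,t>0$, define
\[
I_1=\int_0^txf_a(x)f_b(t-x)\dd x,\qquad
I_2=\int_0^t(t-x)f_a(x)f_b(t-x)\dd x.
\]

\begin{lemma}\label{lem:key}
If $a>b>0$, $t>0$ and $\beta\ge\max\{\alpha,1/2\}$, then $I_1/I_2<(a/b)^\beta$.
\end{lemma}

\begin{proof}
Put $u_1=a/(a+t)$, $u_2=(b+t)/b$ and $\rho=u_1u_2$. Since $a>b$, we have
$1<\rho<a/b$. It therefore suffices to prove $I_1/I_2\le\rho^{\max\{\alpha,1/2\}}$.

Substitute $x=tu/(1+u)$ with $u\in(0,\infty)$. Then
\[
a+x=\frac{(a+t)(u+u_1)}{1+u},\qquad b+t-x=\frac{b(u+u_2)}{1+u},\qquad
\mathrm dx=\frac{t\dd u}{(1+u)^2}.
\]
Up to a common positive factor, $I_1$ and $I_2$ are thus equal to
\[
\int_0^\infty\frac{u\,(1+u)^{2\alpha-1}}{((u+u_1)(u+u_2))^{1+\alpha}}\dd u
\quad\text{and}\quad
\int_0^\infty\frac{(1+u)^{2\alpha-1}}{((u+u_1)(u+u_2))^{1+\alpha}}\dd u .
\]
The function $(u+u_1)(u+u_2)/u$ is invariant under $u\mapsto\rho/u$. To use this
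symmetry, let $s=(\log\rho)/4>0$ and substitute $u=e^{2(y+s)}$ with $y\in\R$. We have
\[
(u+u_1)(u+u_2)=u\big(2\sqrt\rho\cosh(2y)+u_1+u_2\big),\qquad
1+u=2\sqrt u\cosh(y+s),\qquad \mathrm du=2u\dd y.
\]
Let $k(y)=(2\sqrt\rho\cosh(2y)+u_1+u_2)^{-1-\alpha}$, which is even. Up to a common
positive factor, $I_1$ and $I_2$ become
\[
\int_\R e^{y+s}\cosh^{2\alpha-1}(y+s)\,k(y)\dd y
\quad\text{and}\quad
\int_\R e^{-y-s}\cosh^{2\alpha-1}(y+s)\,k(y)\dd y .
\]
Replacing $y$ by $-y$ in the second integral gives
\begin{equation}\label{eq:ratio}
\frac{I_1}{I_2}=\sqrt\rho\;\frac{J_+}{J_-},\qquad\text{where }
J_\pm=\int_\R e^{y}\cosh^{2\alpha-1}(y\pm s)\,k(y)\dd y .
\end{equation}
All these integrands are $O(e^{-2|y|})$, so the integrals converge.

Suppose that $\alpha\ge1/2$. Since
$\cosh(y+s)\le e^{2s}\cosh(y-s)=\sqrt\rho\cosh(y-s)$, we get
$J_+\le\rho^{\alpha-1/2}J_-$, and \eqref{eq:ratio} gives $I_1/I_2\le\rho^\alpha$.

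Suppose that $\alpha<1/2$. The function
$h(y)=\cosh^{2\alpha-1}(y+s)-\cosh^{2\alpha-1}(y-s)$ is odd, and it is negative for
$y>0$. Hence
\[
J_+-J_-=2\int_0^\infty\sinh(y)\,h(y)\,k(y)\dd y\le0,
\]
and \eqref{eq:ratio} gives $I_1/I_2\le\rho^{1/2}$.
\end{proof}

(b) Fix $t>0$ and let $T(a,b)=\p(aV_1+bV_2>t)$. For $a,b>0$,
\[
1-T(a,b)=\int_0^t\p(aV\le x)f_b(t-x)\dd x
\quad\text{and}\quad
a\,\frac{\partial}{\partial a}\p(aV\le x)=-xf_a(x).
\]
The integrand is smooth and the interval is compact, so $a\,\partial T/\partial a=I_1$.
By symmetry, $b\,\partial T/\partial b=I_2$. Now fix $\sigma>0$ and let
$a=w^{1/\beta}$ and $b=(\sigma-w)^{1/\beta}$. For $w\in(\sigma/2,\sigma)$, Lemma
\ref{lem:key} yields
\[
\frac{\mathrm d}{\mathrm dw}T(a,b)
=\frac1\beta\Big(\frac{I_1}{a^\beta}-\frac{I_2}{b^\beta}\Big)<0.
\]
As a function of $w$, $T(a,b)$ is continuous on $[0,\sigma]$ and symmetric about
$\sigma/2$. It is therefore strictly decreasing in $|w-\sigma/2|$. This proves Theorem
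\ref{thm:schur}(i) for $n=2$.

For general $n$, if $a^\beta\preceq b^\beta$, then $a^\beta$ is obtained from
$b^\beta$ by finitely many steps, each of which either permutes the components or
brings two components strictly closer while keeping their sum
\citep[Lemma 2.B.1]{MOA}. Consider a step of the second kind, and condition on the
weighted sum $R$ of the other $n-2$ losses. On $\{R\ge t\}$, the conditional
probability that the total exceeds $t$ is one before and after the step. On
$\{R<t\}$, which has positive probability, it increases strictly by the case $n=2$.
Unless $a$ is a permutation of $b$, there is at least one such step. This completes
the proof of Theorem \ref{thm:schur}(i).

\medskip
(c) Define
\begin{equation}\label{eq:H}
H(u)=u\,(1+u^{1/\alpha})^{-\alpha},\quad u\ge0,
\qquad\text{so that}\qquad
\p(aV>t)=H\big((a/t)^\alpha\big)
\end{equation}
for $a\ge0$ and $t>0$. The function $H$ is concave, because
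$H'(u)=(1+u^{1/\alpha})^{-1-\alpha}$. Let $\lambda_i=z_i^\alpha/\|z\|_\alpha^\alpha$.
For $a\in\R_+^n$, inequality \eqref{eq:norm} and Jensen's inequality give
\begin{equation}\label{eq:lomax}
\p\Big(\sum_{i=1}^na_iV_i>\|z\|_\alpha\Big)
\ge H\Big(\frac{\|a\|_\alpha^\alpha}{\|z\|_\alpha^\alpha}\Big)
=H\Big(\sum_{i=1}^n\lambda_i\frac{a_i^\alpha}{z_i^\alpha}\Big)
\ge\sum_{i=1}^n\lambda_i\,\p(a_iV_i>z_i).
\end{equation}
The first inequality is strict if at least two $a_i$ are positive.

To pass to convex transforms we use a supporting line, as in Lemma 2 of \citet{CLW}.
Here the positive part of the line produces a Lomax loss with a triggering event.

\begin{lemma}\label{lem:tangent}
Let $Z$ be $\alpha$-super-Pareto with essential infimum $0$, and let $x>0$. There is a
random variable $N\ge0$, independent of $V\sim\mathrm{Lomax}(\alpha)$, such that
$\p(N>0)>0$, $NV\lst Z$ and $\p(NV>x)=\p(Z>x)$.
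\end{lemma}

\begin{proof}
We may assume $Z=f(V)$, where $f$ is increasing, convex and not constant on $\R_+$,
with $f(0)=0$. Then $f$ is continuous and unbounded, and it is strictly increasing
where it is positive. Let $v>0$ solve $f(v)=x$, and let $r$ be the right derivative of
$f$ at $v$. Convexity gives $r\ge x/v$, so $d=v-x/r\ge0$. It also gives
$f(y)\ge r(y-d)_+$ for all $y\ge0$. Thus $r(V-d)_+\le Z$, and each of these two
variables exceeds $x$ exactly when $V>v$. Finally, for $y\ge0$,
\[
\p\big(r(V-d)_+>y\big)=(1+d)^{-\alpha}\Big(1+\frac{y}{r(1+d)}\Big)^{-\alpha}.
\]
Hence $r(V-d)_+$ is distributed as $NV$, where $N=r(1+d)$ with probability
$(1+d)^{-\alpha}$ and $N=0$ otherwise.
\end{proof}

By conditioning on $M$, it suffices to prove \eqref{eq:master} and its strict version
for deterministic $M$. If $M_i>0$, apply Lemma \ref{lem:tangent} to $W_i$ and $z_i$ to
obtain $N_i$. If $M_i=0$, put $N_i=0$. Take all $N_i$ and $V_i$ independent. Since
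$\lst$ is preserved by independent sums, applying \eqref{eq:lomax} conditionally on
$(N_1,\dots,N_n)$ gives
\[
\p\Big(\sum_{i=1}^nW_i>\|z\|_\alpha\Big)
\ge\p\Big(\sum_{i=1}^nN_iV_i>\|z\|_\alpha\Big)
\ge\sum_{i=1}^n\lambda_i\,\p(N_iV_i>z_i)
=\sum_{i=1}^n\lambda_i\,\p(W_i>z_i).
\]
If two $M_i$ are positive, then the corresponding $N_i$ are both positive with positive
probability, and the second inequality is strict.

For \eqref{eq:var}, we may drop the indices with $\VaR_p(W_i)=0$, since this does not
increase the left side or change the right side. If at most one index remains, there is
nothing to prove. Otherwise, take $0<z_i<\VaR_p(W_i)$, so that $\p(W_i>z_i)>1-p$. By
\eqref{eq:master}, $\p(\sum_iW_i>\|z\|_\alpha)>1-p$, and hence
$\VaR_p(\sum_iW_i)\ge\|z\|_\alpha$. Letting $z_i\uparrow\VaR_p(W_i)$ completes the
proof of Theorem \ref{thm:var}.

\medskip
(d) In the setting of Theorem \ref{thm:hind}, put $Z=X-z_X$ and $Z_i=X_i-z_X$. The
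weights in $K$ sum to one and $Z_i\ge0$, so
\[
L_K-z_X=\min_{\theta\in K}\sum_{i=1}^n\theta_iZ_i\ge\sum_{i=1}^nc_iZ_i .
\]
This proves \eqref{eq:main} if at most one $c_i$ is positive. Otherwise, fix $x>0$ and
apply Theorem \ref{thm:var} to the indices with $c_i>0$, with $M_i=c_i$ and
$z_i=c_ix$. We obtain
\[
\p\big(L_K-z_X>\|c\|_\alpha x\big)>\p(Z>x).
\]
Letting $x\downarrow0$ gives the weak inequality at $x=0$. All statements in part (i)
follow.

\medskip
(e) This step uses only that $Z,Z_1,\dots,Z_n$ are iid and non-negative with tail index
$\alpha>0$. For each $i$, some $\theta\in K$ has $\theta_i=c_i$, and therefore
\[
L_K-z_X\le c_iZ_i+\max_{j\ne i}Z_j .
\]
Apply this to an index $i$ at which $Z_i$ is largest, and let $\varepsilon\in(0,1)$. If
$L_K-z_X>t$, then either $c_iZ_i>(1-\varepsilon)t$ or two of the losses $Z_j$ exceed
$\varepsilon t$. Thus
\[
\p(L_K-z_X>t)\le\sum_{i=1}^n\p\big(c_iZ>(1-\varepsilon)t\big)
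+\binom n2\p(Z>\varepsilon t)^2 .
\]
Dividing by $\p(Z>t)$ and letting first $t\to\infty$ and then
$\varepsilon\downarrow0$, we get
\[
\limsup_{t\to\infty}\frac{\p(L_K-z_X>t)}{\p(Z>t)}\le\sum_{i=1}^nc_i^\alpha .
\]
If $\lambda Z\lst L_K-z_X$ for some $\lambda>0$, the left side is at least
$\lambda^\alpha$. Hence $\lambda\le\|c\|_\alpha$, which proves Theorem
\ref{thm:hind}(ii). \qed

\subsection{A few remarks}

\begin{remark}[Extreme value theory]
Let $X,X_1,\dots,X_n$ be iid $\mathrm{Pareto}(\alpha)$ and $\theta\in\Delta_n$. The
ratio
\[
\frac{\VaR_p(\sum_{i=1}^n\theta_iX_i)-1}{\VaR_p(X)-1}
\]
tends to $\|\theta\|_\alpha$ as $p\uparrow1$. For $\alpha\ge1/2$, \eqref{eq:norm} shows
that this limit is also the infimum over all $p\in(0,1)$. In particular, the exponent
in \eqref{eq:var} cannot be lowered. Measured by this ratio, the asymptotic formula
never overstates the diversification penalty when $\alpha\in[1/2,1)$, and it never
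understates the diversification benefit when $\alpha>1$.
\end{remark}

\begin{remark}[Stable distributions]\label{rem:stable}
For $\alpha\in(0,1)$, let $S$ be the positive stable variable with
$\E[e^{-sS}]=\exp(-\Gamma(1-\alpha)s^\alpha)$. The sums
$m^{-1/\alpha}(V_1+\dots+V_m)$ converge to $S$ in distribution; see
\eqref{eq:laplace}. By Theorem \ref{thm:schur}, they increase stochastically in $m$ if
and only if $\alpha\ge1/2$. Padding $a$ with zeros and comparing it with equal weights,
we obtain, for $\alpha\in[1/2,1)$,
\[
\|a\|_\alpha V\lst\sum_{i=1}^na_iV_i\lst\|a\|_\alpha S .
\]
The lower bound is attained by a single loss, and the upper bound is approached by
many equal weights.
\end{remark}

\begin{remark}[Sums and maxima]
A common route to \eqref{eq:CEW} bounds a sum from below by its largest term; see,
e.g., \citet{CS}. For Fr\'echet losses, this gives the analogue of \eqref{eq:norm} at
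once, by max-stability. For Pareto losses with $\alpha<1$, it cannot. Indeed,
$H(u)=u+O(u^{1+1/\alpha})$, so with $u=t^{-\alpha}\downarrow0$,
\[
\p\big(\max\{V_1,V_2\}>t\big)=2u-u^2+o(u^2),\qquad
\p\big(2^{1/\alpha}V>t\big)=2u+o(u^2).
\]
The deficit has to be made up by outcomes in which the sum exceeds $t$ although
neither term does. Negative dependence can remove these outcomes, which is why
$\CW(\alpha)>1$.
\end{remark}

\begin{remark}[The thresholds]\label{rem:open}
We have not determined $\CI(\alpha)$ for $\alpha<1/2$, nor $\CW(\alpha)$. The proof of
Proposition \ref{prop:beyond} shows that $\CI(\alpha)$ is at least the smallest $C$
with $V\lst C^{1/\alpha}S$. We do not know whether the two are equal for $\alpha<1/2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For iid Pareto losses with tail index $\alpha\in[1/2,1]$, the diversification penalty
survives hindsight exactly when the minimum exposures satisfy
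$\sum_ic_i^\alpha\ge1$. The reason is that, for $\alpha\ge1/2$, weighted sums of iid
Lomax losses are ordered by majorization of the $\alpha$-th powers of the weights. The
same fact gives superadditivity of $\VaR_p^\alpha$ at all levels in the model of
Theorem \ref{thm:var}. For $\alpha<1/2$, and for $\alpha<1$ under weak negative
association, a dimension-free threshold still exists but exceeds one. Its exact value
is left open in Remark \ref{rem:open}.

\appendix
\section{Proofs of the remaining results}

Let $\alpha\in(0,1)$, $g=\Gamma(1-\alpha)$ and $\ell(s)=\E[e^{-sV}]$, where
$V\sim\mathrm{Lomax}(\alpha)$. As $s\downarrow0$,
\begin{equation}\label{eq:laplace}
1-\ell(s)=s\int_0^\infty e^{-sv}(1+v)^{-\alpha}\dd v
=e^ss^\alpha\Big(g-\int_0^se^{-y}y^{-\alpha}\dd y\Big)=gs^\alpha+O(s).
\end{equation}
In particular, $\ell(sm^{-1/\alpha})^m\to\exp(-gs^\alpha)$ as $m\to\infty$, which is
the convergence stated in Remark \ref{rem:stable}.

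\begin{proof}[Proof of Theorem \ref{thm:schur}(ii)]
We have to rule out $2^{1/\beta}V\lst V_1+V_2$. If $\beta<\alpha$, this follows from
step (e) with $K=\{(1/2,1/2)\}$, because $2^{1/\beta}>2^{1/\alpha}$. If
$\beta=\alpha<1/2$, then \eqref{eq:laplace} gives
\[
\ell(s)^2-\ell(2^{1/\alpha}s)=g^2s^{2\alpha}+O(s),
\]
which is positive for small $s$. Stochastic dominance would make it non-positive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beyond}]
Throughout, $V_i=X_i-1$, so \eqref{eq:hind} reads $V\lst L_K-1$.

(i) For $C\in(0,1)$, the mandate $\{\theta\in\Delta_2:\theta_1\ge C^{1/\alpha}\}$ has
$\sum_ic_i^\alpha=C$, and it violates \eqref{eq:hind} by step (e). Hence
$\CI(\alpha)\ge1$. Independent variables are weakly negatively associated, so
$\CI(\alpha)\le\CW(\alpha)$.

For the upper bound, let $\Lambda(u)=-\log(1-H(u))$, with $H$ as in \eqref{eq:H}. The
variable $y=H(u)^{1/\alpha}$ increases from $0$ to $1$ with $u$, and
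\[
\Lambda'(u)=\frac{(1-y)^{1+\alpha}}{1-y^\alpha}.
\]
The derivative of the right side in $y$ has the sign of
$j(y)=\alpha y^{\alpha-1}+y^\alpha-1-\alpha$. We have $j(0+)=\infty$, $j(1)=0$ and
$j'(y)=\alpha y^{\alpha-2}(y-1+\alpha)$. So $j$ is first positive and then negative on
$(0,1)$, and $\Lambda$ is first convex and then concave. The function
$u\Lambda'(u)-\Lambda(u)$ starts at $0$ and has derivative $u\Lambda''(u)$, so it
changes sign at most once, from positive to negative. Consequently, $\Lambda(u)/u$ is
first increasing and then decreasing. It tends to $1$ as $u\downarrow0$, and thus
$\Lambda(w)/w\ge\min\{1,\Lambda(x)/x\}$ for $0<w\le x$. Summing gives
\begin{equation}\label{eq:Lambda}
\sum_{i=1}^n\Lambda(w_i)\ge\min\{x,\Lambda(x)\}
\quad\text{for $w\in\R_+^n$ and $x=\sum_{i=1}^nw_i$.}
\end{equation}

Let $\kappa=e^{\alpha-1}\alpha^{-1-\alpha}$. For $u>0$, put $\xi=\Lambda(u)$ and
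$q=H(u)=1-e^{-\xi}$, so that $1/u=(1-q^{1/\alpha})^\alpha/q$. Bernoulli's inequality
gives $1-q^{1/\alpha}\le e^{-\xi}/\alpha$, and $e^\xi\ge1+\xi$ gives $\xi/q\le1+\xi$.
Hence
\begin{equation}\label{eq:kappa}
\frac{\Lambda(u)}{u}\le\alpha^{-\alpha}(1+\xi)e^{-\alpha\xi}\le\kappa,
\end{equation}
since the middle term is largest at $1+\xi=1/\alpha$. In particular, $\kappa\ge1$.

Suppose now that $\sum_ic_i^\alpha\ge\kappa$. Fix $t>0$ and let
$x=t^{-\alpha}\sum_ic_i^\alpha$. Then $x\ge\Lambda(t^{-\alpha})$ by \eqref{eq:kappa},
and $\Lambda(x)\ge\Lambda(t^{-\alpha})$ because $\kappa\ge1$. Applying weak negative
association one index at a time, and then \eqref{eq:Lambda}, we obtain
\begin{align*}
\p(L_K-1\le t)&\le\p(c_iV_i\le t\text{ for all }i)\le\prod_{i=1}^n\p(c_iV_i\le t)\\
&=\exp\Big(-\sum_{i=1}^n\Lambda\big((c_i/t)^\alpha\big)\Big)
\le e^{-\Lambda(t^{-\alpha})}=\p(V\le t).
\end{align*}
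Thus $\CW(\alpha)\le\kappa$.

(ii) Theorem \ref{thm:hind} and part (i) give $\CI(\alpha)=1$ for $\alpha\ge1/2$. For
any $\alpha\in(0,1)$, take $C>\CI(\alpha)$ and $\delta_n=(C/n)^{1/\alpha}$. For large
$n$ we have $n\delta_n\le1$, and the mandate
$K=\{\theta\in\Delta_n:\theta_i\ge\delta_n\text{ for all }i\}$ has
$\sum_ic_i^\alpha=C$. For iid losses, it follows that
\[
V\lst L_K-1=\delta_n\sum_{i=1}^nV_i+(1-n\delta_n)\min_{i\in[n]}V_i .
\]
The right side converges in distribution to $C^{1/\alpha}S$. Letting $n\to\infty$ and
then $C\downarrow\CI(\alpha)$ yields
\begin{equation}\label{eq:stable}
V\lst\CI(\alpha)^{1/\alpha}S .
\end{equation}
If $\alpha<1/2$, then \eqref{eq:laplace} gives
$\E[e^{-sS}]-\ell(s)=g^2s^{2\alpha}/2+o(s^{2\alpha})$, which is positive for small
$s$. So $V\lst S$ fails, and $\CI(\alpha)>1$.

To prove $\CW(\alpha)>1$, let $Q(u)=(1-u)^{-1/\alpha}-1$ be the quantile function of
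$V$. For $q\in(0,1)$, put $v=Q(1-q)$. As $q\downarrow0$,
\[
\p(V>2^{-1/\alpha}v)=2q\big(1+(2^{1/\alpha}-1)q^{1/\alpha}\big)^{-\alpha}=2q+o(q^2).
\]
We can therefore fix a small $q$, and then by continuity some
$\delta\in(2^{-1/\alpha},1/2)$, such that
\begin{equation}\label{eq:gap}
\p(V>\delta v)>2q-q^2 .
\end{equation}
Let $U$ be uniform on $(0,1)$, let $B_1,B_2$ be Bernoulli with mean $q$, let $R_1,R_2$
have the law of $V$ given $V>v$, and let $V_3,V_4,\dots$ be $\mathrm{Lomax}(\alpha)$,
all independent. Define
\[
V_1=B_1R_1+(1-B_1)\,Q\big((1-q)U\big),\qquad
V_2=B_2R_2+(1-B_2)\,Q\big((1-q)(1-U)\big).
\]
Both are $\mathrm{Lomax}(\alpha)$. We check that $V_1,\dots,V_n$ are weakly negatively
associated. For $i\ge3$, the required inequality holds by independence. Given $U$, the
variable $V_1$ is independent of $(V_2,\dots,V_n)$. Moreover, $\p(V_1\le x\mid U)$ is
decreasing in $U$, while $\p((V_2,\dots,V_n)\in D\mid U)$ is increasing in $U$ for a
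decreasing set $D$. Chebyshev's covariance inequality settles the case $i=1$, and
$i=2$ is symmetric.

Since $Q$ is convex with $Q(0)=0$, we have $V_1+V_2\le v$ when $B_1=B_2=0$. Hence
$\p(V_1+V_2>v)=2q-q^2$. The mandate
$K=\{\theta\in\Delta_n:\theta_1\ge\delta,\ \theta_2\ge\delta\}$ has
$\sum_ic_i^\alpha=2\delta^\alpha$, and
\[
L_K-1=\delta(V_1+V_2)+(1-2\delta)\min_{i\in[n]}V_i\longrightarrow\delta(V_1+V_2)
\quad\text{almost surely as }n\to\infty.
\]
If \eqref{eq:hind} held for all $n$, we would get $V\lst\delta(V_1+V_2)$, contradicting
\eqref{eq:gap}. Thus $\CW(\alpha)\ge2\delta^\alpha>1$.

(iii) By part (i), it suffices to show
$\liminf_{\alpha\downarrow0}\alpha\CI(\alpha)\ge1/e$. Let $\alpha\le1/4$. The variable
$\alpha^{-1/\alpha}S$ is distributed as the sum of the points of a Poisson process on
$(0,\infty)$ with intensity $y^{-1-\alpha}\dd y$. With probability
$\exp(-4^\alpha/\alpha)$, there is no point above $1/4$. The sum of the points below
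$1/4$ is independent of this event and has mean $4^{\alpha-1}/(1-\alpha)<1/2$. By
Markov's inequality,
\[
\p(\alpha^{-1/\alpha}S\le1)\ge\tfrac12\exp(-4^\alpha/\alpha).
\]
On the other hand, \eqref{eq:stable} at $t=(\alpha\CI(\alpha))^{1/\alpha}$ gives
\[
\p(\alpha^{-1/\alpha}S\le1)\le\p(V\le t)\le\alpha t .
\]
Combining the two bounds yields
$\alpha\CI(\alpha)\ge(2\alpha)^{-\alpha}\exp(-4^\alpha)$, and the right side tends to
$1/e$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arab et al.(2025)]{ALO}
Arab, I., Lando, T. and Oliveira, P. E. (2025). Convex combinations of random variables
stochastically dominate the parent for a new class of heavy tailed distributions.
\emph{Electronic Communications in Probability}, 30.

\bibitem[Chen et al.(2025a)]{CEW}
Chen, Y., Embrechts, P. and Wang, R. (2025a). An unexpected stochastic dominance:
Pareto distributions, dependence, and diversification. \emph{Operations Research},
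73(3). arXiv:2208.08471.

\bibitem[Chen et al.(2026a)]{CHSZ}
Chen, Y., Hu, T., Shneer, S. and Zou, Z. (2026a). Stochastic dominance for linear
combinations of infinite-mean risks. arXiv:2505.01739.

\bibitem[Chen et al.(2025b)]{CHWZ}
Chen, Y., Hu, T., Wang, R. and Zou, Z. (2025b). Diversification for infinite-mean
Pareto models without risk aversion. arXiv:2404.18467.

\bibitem[Chen et al.(2026b)]{CLW}
Chen, Y., Lin, L. and Wang, R. (2026b). Universal Value-at-Risk superadditivity.
arXiv:2606.22884.

\bibitem[Chen and Shneer(2026)]{CS}
Chen, Y. and Shneer, S. (2026). Risk aggregation and stochastic dominance for a class
of heavy-tailed distributions. \emph{ASTIN Bulletin}. arXiv:2408.15033.

\bibitem[Degen et al.(2010)]{DLS}
Degen, M., Lambrigger, D. D. and Segers, J. (2010). Risk concentration and
diversification: Second-order properties. \emph{Insurance: Mathematics and Economics},
46(3), 541--546.

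\bibitem[Embrechts et al.(2009)]{ELW}
Embrechts, P., Lambrigger, D. D. and W\"uthrich, M. V. (2009). Multivariate extremes
and the aggregation of dependent risks: Examples and counter-examples.
\emph{Extremes}, 12(2), 107--127.

\bibitem[Ibragimov(2005)]{I05}
Ibragimov, R. (2005). \emph{New Majorization Theory in Economics and Martingale
Convergence Results in Econometrics}. PhD dissertation, Yale University.

\bibitem[Ibragimov(2007)]{I07}
Ibragimov, R. (2007). Efficiency of linear estimators under heavy-tailedness:
Convolutions of $\alpha$-symmetric distributions. \emph{Econometric Theory}, 23(3),
501--517.

\bibitem[Karlin and Rinott(1983)]{KR}
Karlin, S. and Rinott, Y. (1983). Comparison of measures, multivariate majorization,
and applications to statistics. In \emph{Studies in Econometrics, Time Series, and
Multivariate Statistics}. Academic Press.

\bibitem[Marshall et al.(2011)]{MOA}
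Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of
Majorization and Its Applications}, 2nd edition. Springer.

\bibitem[M\"uller(2025)]{Muller}
M\"uller, A. (2025). Some remarks on the effect of risk sharing and diversification for
infinite mean risks. \emph{ASTIN Bulletin}, 55.

\bibitem[Omey and Willekens(1986)]{OW}
Omey, E. and Willekens, E. (1986). Second order behaviour of the tail of a subordinated
probability distribution. \emph{Stochastic Processes and their Applications}, 21(2),
339--353.

\bibitem[Vincent(2025)]{Vincent}
Vincent, L. (2025). Diversification and stochastic dominance: When all eggs are better
put in one basket. arXiv:2507.16265.

\bibitem[Yu(2011)]{Yu}
Yu, Y. (2011). Some stochastic inequalities for weighted sums. \emph{Bernoulli}, 17(3),
1044--1053.

\end{thebibliography}
\end{document}
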